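# A Subsumption Dichotomy for Moded Horn Clauses of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Determinacy and locality are two classical ways of making θ-subsumption efficient. We determine how far they can be pushed for *moded* clauses, in which the outputs of every determinate literal are new variables and the other literals are unrestricted. A determinate predicate may have several modes, provided they have equally many inputs. Consider any recursively enumerable language of such clauses with bounded arity, and examples that respect the modes. If the reduced clauses of the language have bounded closure width, then subsumption is decidable in polynomial time. In every other case it is W[1]-hard. This gives a converse, for moded clauses, to a tractability theorem of Adler (2008). It also extends the dichotomy of Grohe (2007) to equality-free conjunctive queries with function symbols. We finally show that the same condition characterizes polynomial predictability with membership queries, unless the clique problem has fixed-parameter circuits.

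## 1 INTRODUCTION

A learner in Inductive Logic Programming (ILP) repeatedly tests whether a hypothesis $D$ θ-subsumes an example $C$, written $D\vdash_\theta C$. The test asks for a substitution that maps the head of $D$ to the head of $C$ and the body of $D$ into the body of $C$. It is NP-complete. Kietz and Lübbe (1994) gave a polynomial algorithm for clauses that consist of a determinate part, in the spirit of Muggleton and Feng (1990), and small independent parts called locals. Their work raises the question of exactly which hypothesis languages have an efficient test once determinacy is taken into account.

We take determinacy to be declared for predicates, and we consider Horn clauses without function symbols or constants.[^1]

**Definition 1 (Subsumption Problem)** *Some predicates are declared* determinate. *Each has one or more* modes. *A mode divides the argument positions into* inputs *and* outputs, *and all modes of one predicate have the same number of inputs. A clause is* admissible *if no two different body literals with the same determinate predicate agree on all inputs of one of its modes. The* subsumption problem *for a language $LH$ is to decide, given $D\in LH$ and an admissible $C$, whether $D\vdash_\theta C$.*

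For instance, $mother$ has the mode $(+,-)$, and $plus$ has the modes $(+,+,-)$, $(+,-,+)$ and $(-,+,+)$, where $+$ marks an input.

Without determinate predicates the answer is known. A recursively enumerable language of bounded arity is tractable iff its reduced clauses have bounded treewidth, unless FPT = W[1] (Dalmau et al., 2002; Grohe, 2007). With determinate predicates this is false. Adler (2008) found a more general sufficient condition, bounded *closure* tree-width, and Abo Khamis et al. (2017) developed more refined algorithms.

Lower bounds are harder to obtain, because the examples built by Grohe's reduction are not admissible. Deeds et al. (2026) recently classified the self-join-free queries that combinatorial algorithms can answer in *linear* time under functional dependencies, assuming a conjecture on cliques. We know of no classification for polynomial time that allows determinate predicates with several inputs.

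We give one for clauses whose determinate literals introduce new variables, which is their usual role in ILP. Clauses that reuse outputs are not classified here. Section 5 shows that they require a different criterion.

[^1]: The constants of an example are treated as its variables. A constant in a hypothesis can be replaced by the output of a determinate literal without inputs. We write $|D|$ for the size of $D$, and logarithms are to base 2.

## 2 COMBINING DETERMINACY AND LOCALITY

**Definition 2** *A clause is* moded *if it is admissible and its determinate body literals can be ordered, and given one mode each, so that every output position holds a variable that does not occur in the head, in an earlier determinate literal, or elsewhere in the same literal.*

Admissibility is only a normalization here. If two determinate literals conflict, the later one can be merged into the earlier one without changing the admissible examples covered. The inputs of a determinate literal need not be determined by the head, and nothing is required of the other literals.

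We write $D^R$ for the reduction of $D$, that is, a minimal subclause which $D$ subsumes. It is equivalent to $D$ and unique up to renaming (Plotkin, 1970). Subclauses of moded clauses are moded, so $D^R$ is moded if $D$ is.

**Definition 3** *Let $S$ be a set of variables of $D$. Its* closure *$cl(S)$ is the least set that contains $S$ and the head variables, and that contains all variables of a determinate body literal whenever it contains the inputs of one of its modes. The* rank *$rk(B)$ of a set $B$ is the least $|S|$ with $B\subseteq cl(S)$.*

*A* tree decomposition *of $D$ is a tree of sets of variables, called bags, such that the variables of each body literal lie together in a bag and the bags containing any one variable form a nonempty subtree. The* closure width *$w(D)$ is the least $k$ such that some tree decomposition has only bags of rank at most $k$.*

Up to conventions, this is Adler's closure tree-width. A clause whose variables are all determined by the head has width 0. Adding locals with at most $k$ further variables each gives width at most $k$. But the two ideas can also alternate.

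**Example 1** *Let the body of $D$ consist of the literals $f_j(X_i,X_{i+1},Z_{ij})$ for $1\le i,j\le n$, with mode $(+,+,-)$, and the literals $e(Z_{ij},Z_{i'j'})$ for $|i-i'|\le 1$. Let the head have no arguments. The head determines nothing, the body is a single local, and the treewidth is at least $n-1$. Yet the bags $cl(\{X_i,X_{i+1},X_{i+2}\})$ show that $w(D)\le 3$.*

We can now state the main result.

**Theorem 1** *Let $LH$ be a recursively enumerable set of moded clauses of bounded arity.*

*(a) If $w(D^R)$ is bounded for $D\in LH$, the subsumption problem for $LH$ is in P.*

*(b) Otherwise it is W[1]-hard with parameter $|D|$.*

Thus in case (b) there is no algorithm with running time $f(|D|)\cdot|C|^{O(1)}$ and computable $f$, unless FPT = W[1]. Part (a) combines known techniques. Part (b) is the contribution of this paper.

## 3 LOCATING THE BOUNDARY OF EFFICIENCY

### 3.1 θ-SUBSUMPTION FOR BOUNDED WIDTH IS IN P

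The following algorithm needs neither a decomposition nor the reduction of $D$. It applies the consistency method of Dalmau et al. (2002) and Chen and Dalmau (2005) to Adler's closures.

**Algorithm 1** The input is a clause $D$ and an admissible clause $C$.

1. For each set $S$ of at most $k$ variables of $D$, list the substitutions on $cl(S)$ that map the head to the head and map every body literal with all its variables in $cl(S)$ into the body of $C$. Call this list $\Theta_S$.
2. While some member of some $\Theta_S$ agrees on the common variables with no member of some $\Theta_{S'}$, delete it.
3. Accept if no list is empty. We then write $D\vdash_k C$.

Since $C$ is admissible, a member of $\Theta_S$ is determined by its values on $S$ and can be computed from them. The running time is therefore $(|D|\cdot|C|)^{O(k+1)}$.

**Lemma 2** *If $D\vdash_\theta C$, then $D\vdash_k C$. If $E\vdash_\theta D$, $w(E)\le k$ and $D\vdash_k C$, then $E\vdash_\theta C$.*

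**Proof:**
The restrictions of a subsuming substitution are never deleted. This proves the first claim.

For the second, let $\sigma$ map $E$ into $D$. Then $\sigma$ maps the closure of any $S$ in $E$ into the closure of $S\sigma$ in $D$. Take a decomposition of $E$ in which each bag $B$ lies in $cl(S_B)$ with $|S_B|\le k$. Working from the root downwards, choose for each bag a surviving member of $\Theta_{S_B\sigma}$ that agrees with the one chosen for its parent. Composed with $\sigma$, these give one substitution on $E$, because the bags containing a variable form a subtree. It maps head to head, and it maps each body literal into $C$ because that literal lies in a bag. □

Taking $E=D^R$ proves Theorem 1(a).

### 3.2 WIDE CLAUSES HAVE MANY LIGHTLY OVERLAPPING CARRIERS

To prove hardness we must send information through a clause. A determinate literal can only pass on what its inputs already hold. Every route must therefore be supplied from nondeterminate variables, and the supply routes may congest one another. We show that large width always leaves enough room.

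For the rest of Section 3, fix a moded clause $D$ and the order and modes of Definition 2. Inputs, outputs, closures and ranks now refer to these chosen modes only. This can only increase the width.

Let $V$ be the set of variables outside $cl(\emptyset)$. Let $G$ be the graph on $V$ in which two variables are adjacent if they share a body literal. For $u,v\in V$, call $u$ a *predecessor* of $v$ if $u$ is an input and $v$ an output of the same literal. This relation is acyclic. A member of $V$ that is not an output is a *source*, and every other member has a predecessor. A *supply path* starts at a source and proceeds from predecessors to successors. It may consist of the source alone.

Each variable is the output of at most one literal. By induction along the order, for $v\in V$ and $Z\subseteq V$, we have $v\in cl(Z)$ iff every supply path ending in $v$ meets $Z$. This has two consequences, the first by Menger's theorem.

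- **(R1)** For $B\subseteq V$, $rk(B)$ is the maximum number of disjoint supply paths ending in $B$.
- **(R2)** In any family of disjoint supply paths, at most $|Z|$ meet $cl(Z)$.

Our first step adapts the usual construction of tree decompositions from separators (Robertson and Seymour, 1995).

**Lemma 3** *Let $m\ge 2$ and $w(D)>3m/2$. There is a set $T$ of $m$ sources such that, for every $Z\subseteq V$ with $2|Z|<m$, some component of $G-cl(Z)$ contains at least $m-2|Z|$ members of $T$.*

**Proof:**
Suppose not. For $K\subseteq V$, let $\partial K$ be the set of its neighbours outside $K$. We prove the following by induction on $|K|$. If $K$ is nonempty and connected and $rk(\partial K)<m$, then the graph induced on $K\cup\partial K$ has a tree decomposition with bags of rank at most $3m/2$, one of which contains $\partial K$.

Choose $v\in K$ and put $B=\partial K\cup\{v\}$. If $rk(B)<m$, put $Z=\emptyset$. Otherwise $rk(B)=m$, and we fix a family $\mathcal P$ of $m$ disjoint supply paths ending in $B$. By supposition there is a $Z$ with $2|Z|<m$ such that every component of $G-cl(Z)$ contains fewer than $m-2|Z|$ of their sources. In both cases the bag $B'=B\cup(cl(Z)\cap K)$ has rank at most $3m/2$.

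Let $K'$ be a component of $K\setminus B'$, so that $\partial K'\subseteq B'$. We claim that $rk(\partial K')<m$. In the first case this holds because $B'=B$.

In the second case, let $K^*$ be the component of $G-cl(Z)$ containing $K'$. Take $rk(\partial K')$ disjoint supply paths ending in $\partial K'$. By (R2), at most $|Z|$ of them meet $cl(Z)$. The others, say $p$ of them, lie inside $K^*$ and end in $B$. Of the paths in $\mathcal P$, at most $|Z|$ meet $cl(Z)$ and fewer than $m-2|Z|$ start in $K^*$. So more than $|Z|$ paths of $\mathcal P$ avoid $K^*$. Together with the $p$ paths, they form a disjoint family ending in $B$. Hence $rk(\partial K')\le p+|Z|<m$.

Attaching the decompositions of the sets $K'\cup\partial K'$ to the bag $B'$ completes the induction.

Now decompose each component of $G$ in this way, join the trees, and add $cl(\emptyset)$ to every bag. The variables of a literal that belong to $V$ form a clique of $G$, so they lie in a common bag. Thus $w(D)\le 3m/2$, a contradiction. □

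Fix such a $T$. The case $Z=\emptyset$ shows that $T$ lies in one component of $G$. From now on $V$ and $G$ denote this component only.

**Definition 4** *A* carrier *is a nonempty connected set $X\subseteq V$ in which every variable that is not a source has a predecessor in $X$. A* fan *for sources $t_1,\dots,t_q$ is a tuple of carriers $(X_1,\dots,X_q)$ that have a variable in common and satisfy $t_i\in X_i$.*

Supply paths are carriers, and so is $V$. The union of two carriers that intersect or are adjacent is a carrier. Carriers are the connected colour classes used by Capelli et al. (2026) and Deeds et al. (2026), which go back to the colourings of Gottlob et al. (2012). What we need is a general theorem guaranteeing that they exist with little overlap.

Let $y$ be a nonnegative weighting of $V$ with total weight 1. For distinct sources $s,s'$, let $\delta(s,s')$ be the least weight $y(X)$ of a carrier containing both, and put $\delta(s,s)=0$. By the union property, $\delta$ is a pseudometric. The next lemma is the central step. It turns distances into separators of small *rank*, although these separators may contain very many variables.

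**Lemma 4** *Let $\pi$ be a real function on the sources with $|\pi(s)-\pi(s')|\le\delta(s,s')$. There are sets $Z_\tau\subseteq V$, for $\tau\in\mathbb R$, with $\int|Z_\tau|\,d\tau\le 2$, such that no component of $G-cl(Z_\tau)$ contains sources $s,s'$ with $\pi(s)<\tau<\pi(s')$.*

**Proof:**
For $v\in V$ put
$$a(v)=\max\,(\pi(s)-y(P)),\qquad b(v)=\min\,(\pi(s)+y(P)),$$
where $P$ ranges over the supply paths ending in $v$ and $s$ is the source of $P$.

Suppose that $u$ and $v$ are equal or adjacent. Let $P$ and $P'$ be supply paths from $s$ to $u$ and from $s'$ to $v$. Their union is a carrier, so $\pi(s)-\pi(s')\le y(P)+y(P')$. Hence $a(u)\le b(v)$. It follows that the intervals $I(v)=[a(v),b(v)]$ are nonempty and that the intervals of adjacent variables intersect. For a source, $I(s)=[\pi(s)-y(s),\pi(s)+y(s)]$.

Define
$$Z_\tau=\{v:\ \tau\in[a(v),a(v)+y(v)]\cup[b(v)-y(v),b(v)]\}.$$
Each $v$ contributes at most $2y(v)$ to the integral, which gives the stated bound.

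We show by induction along the order that $\tau\in I(v)$ implies $v\in cl(Z_\tau)$. This is clear if $v\in Z_\tau$, which is always so for a source. Otherwise $a(v)+y(v)<\tau<b(v)-y(v)$. A supply path to a predecessor $u$ extends to $v$, so $a(u)\le a(v)+y(v)$ and $b(u)\ge b(v)-y(v)$. Thus $\tau\in I(u)$, and $u\in cl(Z_\tau)$ by induction. All inputs of the literal with output $v$ are therefore in $cl(Z_\tau)$, and so is $v$.

Finally, consider a path of $G$ from $s$ to $s'$. The union of its intervals is an interval containing $\pi(s)$ and $\pi(s')$. If $\tau$ lies between these values, the path meets $cl(Z_\tau)$. □

**Theorem 5** *Let $m\ge2$, $w(D)>3m/2$ and $1\le q\le m/\log m$. From $D$ and $q$ one can compute distinct sources $t_1,\dots,t_q$ and a list of $N\ge1$ fans for them such that each variable lies in at most $254N$ of the $qN$ carriers, counted with multiplicity.*

**Proof:**
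Take any $q$ members of $T$, and fix a weighting $y$ as above. We first show that
$$\sum_{t\in T}\delta(t,A)\le 28\qquad\text{for every }A\subseteq T\text{ with }|A|\ge m/8.\tag{1}$$
Apply Lemma 4 to $\pi(s)=\delta(s,A)$. For $\tau>0$ let $T_\tau=\{t\in T:\pi(t)>\tau\}$, so that $|T_\tau|\le 7|A|$. No component of $G-cl(Z_\tau)$ meets both $A$ and $T_\tau$. By Lemma 3,
$$2|Z_\tau|\ge\min(|A|,|T_\tau|)\ge|T_\tau|/7.$$
Integrating over $\tau>0$ gives (1).

Next we grow balls as in Leighton and Rao (1999). Put $\eta=225/m$ and start with $U=T$. While $U$ is nonempty, choose $h\in U$ and let $U_j$ be the set of members of $U$ within distance $j\eta$ of $h$. Take the least $j\ge 0$ with $|U_{j+1}|\le2|U_j|$. Then $j\le\log m$. Call $U_j$ a cluster with centre $h$, and remove $U_{j+1}$ from $U$. The clusters contain at least $m/2$ sources in total, and different clusters are more than $\eta$ apart.

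Suppose every cluster had fewer than $m/4$ members. Then some union $A$ of clusters would satisfy $m/8\le|A|<3m/8$. The other clusters would contribute more than $\eta m/8>28$ to the sum in (1), which is impossible. So some cluster $A$ has at least $m/4$ members. Its centre $h$ satisfies
$$\sum_{i=1}^q\delta(t_i,h)\le\sum_{i=1}^q\delta(t_i,A)+q\eta\log m\le 28+225.$$
Let $X_i$ be a lightest carrier containing $t_i$ and $h$, taking $X_i=\{h\}$ if $t_i=h$. This is a fan with $\sum_i y(X_i)\le254$.

Consider the finite game in which one player picks a variable $v$, the other picks a fan, and the payoff is the number of $i$ with $v\in X_i$. We have shown that its value is at most 254. By the minimax theorem, some rational distribution on fans has expected payoff at most 254 against every $v$. Clearing denominators gives the list. All these objects can be found by exhaustive search. □

The use of flows in place of grid minors follows Marx (2010, 2013). His arguments involve no supply condition.

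### 3.3 θ-SUBSUMPTION FOR UNBOUNDED WIDTH IS HARD: ONE MODE

Both of our reductions construct an example whose variables are pairs $(v,\alpha)$, with $v$ a variable of $D$. We say that such an example *lies over* $D$ if forgetting the second components maps it into $D$. The following observation is standard (Grohe, 2007).

**Lemma 6** *If $D$ is reduced, $C$ lies over $D$ and $D\vdash_\theta C$, then some subsuming substitution has the form $v\mapsto(v,\alpha_v)$.*

**Proof:**
Forgetting the second components turns a subsuming substitution $\theta$ into a map $\sigma$ of $D$ into itself. As $D$ is reduced, $\sigma$ is onto, so it permutes the variables. Its inverse is a power of $\sigma$ and hence also maps $D$ into itself. Apply this inverse first and then $\theta$. □

**Theorem 7** *Suppose that each determinate predicate has one mode. Let $D$ be reduced and moded with arity at most $r$, and let $m\ge 2$, $w(D)>3m/2$ and $q\le m/\log m$. Consider any system of $q$ constraints, each given by a table on at most $\ell$ Boolean variables. In time $g(D)\cdot2^{O(r\ell)}$, with $g$ computable, one can construct an admissible $C$ such that $D\vdash_\theta C$ iff the system is satisfiable.*

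**Proof:**
Take the sources and fans of Theorem 5. For a Boolean variable $x$, let $J(x)$ be the nonempty set of indices of the constraints in which it occurs. For each $J$, distribute the variables with $J(x)=J$ over the $N$ fans as evenly as possible. If $x$ receives the fan $(X_1,\dots,X_q)$, give it the carrier $X(x)=\bigcup_{i\in J(x)}X_i$.

For each variable $v$ of $D$ put $load(v)=\{x:v\in X(x)\}$. At most $\ell/N+2^q$ variables of any one constraint receive the same fan. Therefore
$$|load(v)|\le254N(\ell/N+2^q)=254\ell+254N2^q.$$
Moreover, $load(t_i)$ contains all variables of constraint $i$.

The variables of $C$ are pairs $(v,\beta)$, where $\beta$ is a truth assignment to $load(v)$. The head of $C$ is that of $D$, with empty assignments attached. For each body literal $L$ of $D$, consider every assignment $\beta$ to the union of the loads of its variables that satisfies constraint $i$ for each $t_i$ occurring in $L$. Put into $C$ the literal obtained from $L$ by replacing each $v$ with $(v,\beta|_{load(v)})$. The bound on the loads gives the stated time.

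Two literals of $C$ with the same determinate predicate and the same inputs come from the same $L$, because $D$ is admissible. By Definition 4, the load of an output of $L$ is contained in the union of the loads of its inputs. So the two literals are equal, and $C$ is admissible.

A satisfying assignment clearly gives a subsuming substitution. Conversely, suppose $D\vdash_\theta C$, and take a substitution $v\mapsto(v,\beta_v)$ from Lemma 6. The assignments of adjacent variables agree where both are defined. Each $X(x)$ is connected, so the $\beta_v$ combine into one assignment. It satisfies constraint $i$ because $t_i$ occurs in a body literal. □

Encoding each value by $\lceil\log n\rceil$ bits shows that a single reduced clause of width $w$ simulates any $\Omega(w/\log w)$ binary constraints over a domain of size $n$. The example has size $g(D)\,n^{O(r)}$, and the exponent does not depend on $w$. In particular, the existence of a $\kappa$-clique is expressed by $\binom\kappa2$ such constraints.[^2]

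Splitting values into digits that travel separately is also used by Lanzinger (2026). He proves W[1]-hardness for unbounded submodular width, without determinate predicates.

[^2]: A $\kappa$-clique is itself a $\kappa$-local clause. So, unless FPT = W[1], the exponent of $|C|$ must grow with the size of the locals, and the term $k^k*|C|$ in Theorem 5 of Kietz and Lübbe (1994) has to be replaced by one like $|C|^k$. Polynomiality for fixed $k$ is unaffected.

### 3.4 θ-SUBSUMPTION FOR UNBOUNDED WIDTH IS HARD: SEVERAL MODES

In the example just constructed, a determinate literal copies some bits and forgets others. A predicate such as $plus$ cannot do this, because its output and either input determine the other input. We therefore replace copying by generic linear maps, which mix all the information. A grid of relays then undoes the mixing. This idea is known in wireless communication as interference neutralization (Rankov and Wittneben, 2007).

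We use two standard facts about varieties over an algebraically closed field (Shafarevich, 2013, Chapter 1).

- **(D1)** In an open subset of affine $d$-space, every irreducible component of the common zero set of $c$ regular functions has dimension at least $d-c$.
- **(D2)** If a morphism from an irreducible variety $Y$ has a fibre consisting of one point, then the closure of its image has dimension $\dim Y$.

**Theorem 8** *Let $D$ be reduced and moded with arity at most $r$. Let $\kappa\ge3$ and $p=\binom\kappa2$, and suppose that $m\ge2$, $w(D)>3m/2$ and $p+p^2\le m/\log m$. Given a graph on $n$ vertices, one can construct in time $g(D)\cdot n^{O(r)}$, with $g$ computable, an admissible $C$ such that $D\vdash_\theta C$ iff the graph has a $\kappa$-clique.*

**Proof:**
*Wires.* Apply Theorem 5 with $q=p+p^2$. Call $p$ of its sources *players* $1,\dots,p$, and call the others *relays* $(i,j)$, for $1\le i,j\le p$. A *wire* joining a set $J$ of these sources is a list of $2N$ carriers, containing $\bigcup_{t\in J}X_t$ twice for each fan. We use the following wires.

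- The wire $x_j$ joins player $j$ and the relays $(1,j),\dots,(p,j)$.
- For $j<p$, the wire $z_{ij}$ joins the relays $(i,j)$ and $(i,j+1)$.
- The wire $z_{ip}$ joins relay $(i,p)$ and player $i$.

Each player or relay is joined by at most three wires. So each variable lies in at most $M=6\cdot254N$ of the listed carriers, which we treat as distinct even when they are equal as sets.

*A linear system.* Let $\mathbb K$ be the algebraic closure of the two-element field. Each $v\in V$ holds a vector in $\mathbb K^M$, and each carrier through $v$ is given its own coordinate there, called its *slot*. Variables outside $V$ hold the zero vector.

For each determinate literal $L$ we take a matrix $\Gamma_L$, and require that the concatenated output vectors equal $\Gamma_L$ times the concatenated input vectors. An output outside $V$ has no input in $V$, so this is consistent with the zero vectors. All vectors are now linear functions of the source vectors, with coefficients that are polynomials in the entries of $\Gamma=(\Gamma_L)_L$.

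In each listed carrier $X$, choose a predecessor for every variable that is not a source. If $X$ contains $s$ sources, these choices divide it into $s$ trees rooted at the sources. Choose $s-1$ edges of $G$ inside $X$ that connect the trees.

Let $R=(R_{ij})$ be a $p\times p$ array of $2N\times2N$ matrices, and let $\xi=(\xi_1,\dots,\xi_p)$ with $\xi_j\in\mathbb K^{2N}$. We impose four kinds of equations on the source vectors.

1. Every coordinate of a source vector that is not a slot is zero.
2. For each edge chosen for a carrier $X$, the slots of $X$ at its two ends are equal.
3. At relay $(i,j)$, the slots of the wires satisfy $z_{ij}=z_{i,j-1}+R_{ij}x_j$, where $z_{i0}=0$.
4. At player $j$, the slots of $x_j$ equal $\xi_j$.

A carrier with $s$ sources accounts for $s$ unknowns, for $s-1$ equations of kind 2, and for one equation of kind 3 or 4. The system is therefore square.

Let $\Omega$ be the open set of pairs $(\Gamma,R)$ for which its determinant is nonzero. On $\Omega$ there is a unique solution for every $\xi$. The slots of $z_{1p},\dots,z_{pp}$ at the respective players then hold $\Phi(\Gamma,R)\,\xi$. By Cramer's rule, the entries of the matrix $\Phi$ are regular functions on $\Omega$.

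Let $\Gamma^0$ copy each slot from the chosen predecessor and set all other output coordinates to zero. For $\Gamma=\Gamma^0$, the equations of kind 2 say that each carrier has the same value in all its slots. Kinds 3 and 4 then determine these values one after another. Hence, for every $R$,
$$(\Gamma^0,R)\in\Omega\qquad\text{and}\qquad\Phi(\Gamma^0,R)=R.\tag{2}$$

*Making the literals invertible.* Identify the players with the two-element subsets of $\{1,\dots,\kappa\}$. Split the vector $\xi_j$ of player $\{a,b\}$ into two blocks of length $N$, labelled $a$ and $b$. Let $\Pi$ be the permutation matrix that cyclically permutes the blocks of each label. Then $\Pi\xi=\xi$ iff equally labelled blocks are equal.

By (2), the zero set of $\Phi-\Pi$ in $\Omega$ contains $(\Gamma^0,\Pi)$. Let $Y$ be an irreducible component through this point. There are as many equations as entries of $R$, so by (D1) the dimension of $Y$ is at least the number of entries of $\Gamma$. By (2) again, the projection $(\Gamma,R)\mapsto\Gamma$ on $Y$ has a one-point fibre over $\Gamma^0$. By (D2), its image is dense.

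The condition that all square submatrices of all $\Gamma_L$ are nonsingular defines a nonempty open set. So some $(\Gamma,R)\in\Omega$ satisfies this condition and has $\Phi(\Gamma,R)=\Pi$. Its entries lie in a finite field $F$, and it can be found by a search that does not involve the input graph.

For this $\Gamma$, if $L$ has $c$ inputs, then the vectors at *any* $c$ positions of $L$ determine the others. Indeed, such a set of positions contains as many outputs as it omits inputs, and the corresponding square submatrix is nonsingular.

*The example.* Let $e\ge1$ be least with $|F|^{Ne}\ge n$. Replace scalars by elements of $F^e$, applying all linear maps coordinatewise. Give the vertices of the graph distinct codes in $(F^e)^N$. Each variable now has at most $|F|^{eM}\le(n|F|^N)^{1524}$ possible vectors.

The head of $C$ is that of $D$, with zero vectors attached. For each body literal $L$, put into $C$ every copy of $L$ whose variables are paired with vectors, zero outside $V$, that satisfy these conditions.

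- The equation given by $\Gamma_L$ holds, if $L$ is determinate.
- All equations of kinds 1–3 whose variables occur in $L$ hold.
- For each player $j$ in $L$, the two blocks in its $x_j$-slots are codes of adjacent vertices, and its $z_{jp}$-slots equal its $x_j$-slots.

This takes the stated time. Two literals of $C$ with the same predicate that agree on the inputs of some mode come from the same $L$, since $D$ is admissible. They are then equal, because all modes have equally many inputs. So $C$ is admissible.

Each equation of kinds 1–3 involves one variable or two adjacent variables, so it is imposed in some literal. By Lemma 6, $D\vdash_\theta C$ iff the linear system has a solution in which every $\xi_j$ encodes an edge and $\Phi(\Gamma,R)\xi=\xi$. The system is solvable for every $\xi$, and $\Phi(\Gamma,R)=\Pi$. So this happens iff there are vertices $u_1,\dots,u_\kappa$ that are pairwise adjacent. □

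**Proof of Theorem 1(b):**
Given $\kappa$ and a graph, enumerate $LH$ until a clause $D$ appears for which $D^R$ is wide enough for Theorem 8. Construct $C$ for $D^R$. Then $D\vdash_\theta C$ iff the graph has a $\kappa$-clique. The clause $D$ depends computably on $\kappa$ alone, and the exponent of $n$ depends only on the arity. This is a parameterized reduction from the W[1]-complete clique problem. □

Theorem 1 can also be read as a statement about terms. Consider a sentence $\exists\bar x\,\bigwedge_i p_i(\bar t_i)$ without equality, where the $\bar t_i$ are tuples of terms. Its *flattening* has a head without arguments, a variable for each distinct subterm, a determinate literal for each subterm that is not a variable, and a literal for each atom. The flattening is moded.

**Corollary 9** *Take a recursively enumerable class of such sentences, with relation and function symbols of bounded arity. Evaluating them on finite structures given by tables is in P if their reduced flattenings have bounded closure width. Otherwise it is W[1]-hard, with the size of the sentence as parameter.*

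**Proof:**
The tables of a structure form an admissible example. Conversely, an admissible example defines partial functions. Make them total with a new element $\bot$, which is the value in all undefined cases and occurs in no relation. Every subterm occurs in an atom, so no satisfying assignment gives a subterm the value $\bot$. Both translations take polynomial time because the arity is bounded. □

## 4 REDUCING AND LEARNING CLAUSES

Kietz and Lübbe (1994) also improved the reduction of clauses, with the aim of building an efficient learner from least general generalizations (lgg's). Both tasks can be carried out throughout the tractable side of Theorem 1.

**Corollary 10** *For fixed $k$, the reduction of an admissible clause $D$ with $w(D^R)\le k$ can be computed in polynomial time.*

**Proof:**
For each body literal $L$ in turn, delete $L$ if the current clause subsumes the result. All these clauses are admissible, and the current clause remains equivalent to $D^R$. So Algorithm 1 decides each test correctly, by Lemma 2. □

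A *membership query* asks whether the unknown target $D$ subsumes an admissible clause chosen by the learner. A language is *polynomially predictable* with such queries if, for every target and every distribution on admissible examples of size at most $n$, a learner with access to labelled random examples outputs, with probability at least $2/3$, a circuit of error at most $\varepsilon$. Its time must be polynomial in $|D|$, $n$ and $1/\varepsilon$.

**Theorem 11** *Let $LH$ be a set of moded clauses of bounded arity.*

*(a) If $w(D^R)\le k$ for all $D\in LH$, there is an on-line learner with membership queries that takes polynomial time per example and makes at most $|vars(D)|+1$ mistakes. In particular, $LH$ is polynomially predictable with membership queries.*

*(b) If $w(D^R)$ is unbounded, $LH$ is not polynomially predictable with membership queries, unless $\kappa$-clique has circuits of size $f(\kappa)\,n^{c}$ for some function $f$ and constant $c$.*

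**Proof:**
(a) The learner predicts "negative" until its first mistake. From then on it keeps an admissible clause $H$ with $D\vdash_\theta H$, and predicts "positive" on $C$ iff $H\vdash_k C$. By Lemma 2 with $E=D^R$, positive predictions are correct.

After a mistake on $C$, the learner forms the lgg of $H$ and $C$, or takes $C$ itself the first time. The lgg is the direct product of the two clauses, so it is admissible and is subsumed by $D$. Using membership queries, the learner deletes literals for as long as $D$ still subsumes the result. Call the outcome $H'$. By minimality, every substitution of $D$ into $H'$ is onto its literals and its variables. So $H'$ has no more literals or variables than $D$.

The same minimality held for $H$. Hence the projection of $H'$ into $H$ is onto the literals and variables of $H$. If it were one-to-one on variables, it would be a renaming. Then $H\vdash_\theta H'\vdash_\theta C$, so $H\vdash_k C$, and no mistake would have occurred. Thus each mistake after the first increases the number of variables of the hypothesis. This gives the bound, and the standard conversion of Angluin (1988) gives predictability.

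(b) Suppose that $LH$ is predictable, and fix $D$ and $n$. For every distribution on examples of size at most $n$, some circuit of size polynomial in $|D|$ and $n$ has error at most $1/4$. By the minimax theorem, some distribution on these circuits is correct on every example with probability at least $3/4$. By Chernoff's bound and a union bound, the majority of some $O(n)$ of them is correct on all the examples. Composing this circuit with the reduction of Theorem 8 gives the circuits for clique. □

The alternation of products and minimization in (a) is due to earlier work (Khardon, 1999; ten Cate et al., 2013), and the argument in (b) goes back to Schapire (1990). Ten Cate et al. (2024) learn all conjunctive queries with membership queries, but their hypotheses need not be efficiently evaluable. Theorem 11 says exactly when efficient prediction is possible for moded clauses of bounded arity, under the stated circuit assumption.

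## 5 TESTING THE ASSUMPTIONS

The bound on arity cannot be dropped from Theorem 1, since a single literal with many arguments is wide but easy to match. Nor can we drop the requirement that outputs be new. The following example uses a hypergraph of Grohe and Marx (2014).

**Example 2** *Let $n\ge3$. Take variables $X_1,\dots,X_{2n}$, and a variable $Y_I$ for each $n$-element subset $I$ of $\{1,\dots,2n\}$. The head has no arguments. The body has a literal $f_{i,I}(X_i,Y_I)$ for each $i\in I$, with its own predicate of mode $(+,-)$.*

This clause is reduced. For each $i$, the literals containing $X_i$ allow at most $|C|$ joint values of the variables $Y_I$ with $i\in I$. Each $Y_I$ occurs in $n$ of these $2n$ tables, so giving each table weight $1/n$ is a fractional edge cover of total weight 2. Subsumption is therefore polynomial (Grohe and Marx, 2014).

The width, however, is at least $n-1$. Every tree decomposition has a bag whose removal leaves at most $n$ of the $X_i$ in each component. Suppose this bag lies in $cl(S)$ with $|S|\le n-2$. At least $n+2$ of the $X_i$ are outside $S$, and hence outside $cl(S)$. Any two of their indices belong to at least $\binom n2>|S|$ sets $I$ that avoid the indices of the $X_i$ in $S$. For one such $I$ the variable $Y_I$ is outside $cl(S)$, and it connects the two variables. So all of them lie in one component, a contradiction.

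## 6 CONCLUSION

For recursively enumerable languages of moded clauses with bounded arity, and assuming FPT ≠ W[1], efficient θ-subsumption has exactly one cause: after reduction, the clauses decompose into bags that are determined by boundedly many variables. Determinate clauses and local clauses are special cases of this condition. The same condition gives efficient reduction and, with membership queries, an efficient lgg-based predictor.

The lower bound rests on two new steps. One rounds distances between sources to separators of small rank. The other cancels the mixing caused by invertible predicates. It remains open to classify languages in which a variable may be the output of several literals, or in which the modes of one predicate have different numbers of inputs.
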